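# Truthful Coordinated Learning Must Be Optimal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose self-interested agents share a resource, and each learns privately, by using it, what it is worth. Cavallo, Parkes and Singh showed that payments can bring the optimal (Gittins index) learning policy into a truthful equilibrium. We ask which other learning policies the planner could have used. Call a policy *consistent* if, between two arms whose values are almost known, it almost never selects the worse. We prove that every deterministic, consistent, truthful mechanism follows the Gittins policy exactly, even when decisions and payments depend on the whole history. For stationary policies, anonymity can replace consistency. The result extends to randomized policies with two agents and fails for them with three. In the standard Beta–Bernoulli bandit, no payments make Thompson sampling, UCB1 or greedy selection truthful, for any number of agents. For arbitrary Markov chains we also characterize the non-bossy policies that stationary payments can implement, and give explicit prices.

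## 1 Introduction

Suppose a planner must decide, period after period, which of several agents may act. Acting yields a reward and changes the agent's state, and only the agent sees either. The planner has to rely on reports, and can use payments to keep them honest.

For example, take an institute with one sequencing machine and several laboratories. Each run tells a laboratory more about how useful the machine is to it. The director would like to schedule the machine with a bandit algorithm, but the algorithm's inputs come from laboratories that all want more time.

Cavallo, Parkes and Singh [2006] solved this problem for one algorithm, the Gittins index policy. Their payments give each agent the whole system's reward, up to a charge it cannot influence, so their argument needs the policy to be optimal. In practice simpler rules are more common: Thompson sampling, upper confidence bounds, or an index with limited lookahead. Could different payments support these rules?

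We show that they could not. A deterministic truthful mechanism that chooses correctly between arms with *nothing left to learn* must resolve every tradeoff between exploration and exploitation optimally (Theorem 3). The same holds for a deterministic stationary policy that merely ignores the agents' names (Theorem 4). Neither hypothesis mentions exploration or the discount factor. Both theorems apply to a single model known to the planner, such as Bernoulli arms with Beta priors.

The idea is that an agent who is still learning and an agent who knows its value can imitate each other. Agents of the second kind determine the price of the resource. At that price, agents of the first kind want to experiment exactly as much as the Gittins index prescribes. The difficulty is that, with three or more agents, a report can also change *which rival* acts, and so change future prices.

We begin with the case where this cannot happen, and obtain an exact characterization for arbitrary Markov chains (Theorem 2). We end by showing that the restriction to deterministic policies cannot be dropped (Theorem 5).

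### 1.1 Related work

Work on efficient dynamic mechanisms fixes the optimal policy and studies the payments [Cavallo et al., 2006; Bergemann and Välimäki, 2010; Athey and Segal, 2013]. This includes uniqueness results for those payments [Cavallo, 2008]. There optimality is a hypothesis, whereas here it is the conclusion.

Pavan, Segal and Toikka [2014] characterize implementability by an integral monotonicity condition, for real-valued Markov types under regularity assumptions. They, and Kakade, Lobel and Nazerzadeh [2010], implement Gittins policies for "virtual" rewards determined by an initial report. These works do not single out the optimal policy. Our states need no order or smoothness.

When rewards are *publicly* observed and only a fixed value per click is private, the picture differs. Babaioff, Sharma and Slivkins [2009] show that deterministic mechanisms truthful for every click realization must separate exploration from exploitation. Babaioff, Kleinberg and Slivkins [2010] obtain randomized truthful mechanisms from UCB1.

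Theorem 2 is a dynamic counterpart of Myerson's [1981] monotonicity condition; see Mishra and Quadir [2014] for static non-bossy auctions. Its prices use the prevailing charges of Weber [1992], run backwards from index to rewards as in the representation of Bank and El Karoui [2004]. Kruse and Strack [2015] characterize the stopping rules implementable by posted prices for one agent with a real-valued state. Theorem 4 has a static ancestor in Ashlagi and Serizawa [2012], and its final swapping argument is of their kind. We also use the standard envelope argument [Milgrom and Segal, 2002].

## 2 Preliminaries

There are agents $I=\{1,\dots,n\}$, $n\ge2$, with a common discount factor $\gamma\in(0,1)$. Agent $i$ has a Markov chain, or *arm*, on a countable set $S_i$, with rewards $r(x)\in[0,1]$. In each period exactly one agent is *activated*. It receives its reward and makes an independent transition, while the other arms stay put.

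We write $x=x_0,x_1,\dots$ for an arm's trajectory under repeated activation, and $Pf(x)=\mathbb E f(x_1)$. When discussing agent $i$ we write a joint state as $s=(x,y)$, with $y=s_{-i}$. A number $a$ in place of a state denotes a *constant arm*, which pays $a$ forever.

In each period every agent may report any of its states. Given the history $h$ of past reports and activations, and the current reports $\hat s$, a mechanism specifies a lottery $\pi(h,\hat s)$ over agents and uniformly bounded expected transfers $T_i(h,\hat s)$ to the agents. A policy or transfer is *stationary* if it ignores $h$.

**Definition 1. (Truthful)** *A mechanism is truthful if, for every $i$, $h$ and $s$, when the others report truthfully, truthful reporting maximizes $i$'s expected discounted reward plus transfers from $(h,s)$, even if $i$ can see the others' states. We denote this payoff by $U_i(h,s)$, and say that $T$ implements $\pi$.*

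This is the strong form of equilibrium achieved by Cavallo et al. [2006], now usually called periodic ex post incentive compatibility.

For bounded $c(h,y)$, we can *shift* $i$'s transfers to
$$T_i(h,(\hat x,y))-c(h,y)+\gamma\,\mathbb E\,c(h',y'),$$
where primes denote the next period. This lowers the payoff of every strategy by $c(h,y)$, so incentives are unchanged.

Let $W(s)$ be the optimal system value for any collection $s$ of arms. Define the Gittins index, a supremum over stopping times, by
$$G(x)=\sup_{\tau\ge1}\frac{\mathbb E\sum_{t<\tau}\gamma^t r(x_t)}{\mathbb E\sum_{t<\tau}\gamma^t},$$
and put $g(s)=\max_kG(s_k)$. Let $\varphi_x(u)=\mathbb E\gamma^{\tau}$, where $\tau=\min\{t\ge0:G(x_t)\le u\}$, and let $\Phi_s=\prod_k\varphi_{s_k}$. The function $\varphi_x$ is nondecreasing, is at most $\gamma$ below $G(x)$, and equals 1 from $G(x)$ on. All unmarked integrals are over $u\in[0,1]$.

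**Theorem 1.** [Gittins and Jones, 1974; Whittle, 1980] *Always activating an arm of highest index is optimal, and $(1-\gamma)W(s)=\int(1-\Phi_s)$.*

The *regret* of activating $j$ is $\Delta_j(s)=W(s)-r(s_j)-\gamma\,\mathbb E[W(s')\mid j]$. For a lottery $q$, put $\Delta_q=\sum_jq_j\Delta_j$. Define
$$D_x=\frac{\varphi_x-\gamma P\varphi_x}{1-\gamma}.$$
This is zero below $G(x)$ and lies in $[1,\frac1{1-\gamma}]$ from $G(x)$ on.

**Lemma 1.** *We have $\int D_x=1-r(x)$, and*
$$\Delta_j(s)=\int(1-\Phi_{s_{-j}})\,D_{s_j},\tag{1}$$
$$(1-\gamma)\big(g(s)-G(s_j)\big)\le\Delta_j(s)\le\frac{g(s)-G(s_j)}{1-\gamma}.\tag{2}$$

*Proof.* Theorem 1 gives $W(s)-\gamma\mathbb E[W(s')\mid j]=1-\int\Phi_{s_{-j}}D_{s_j}$. For a single arm the left side is its reward, which proves the first identity. Subtracting gives (1). The integrand of (1) vanishes outside $[G(s_j),g(s))$, and on that interval $1-\gamma\le1-\Phi_{s_{-j}}\le1$. □

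## 3 Truthful Policies: Markov Chains

In this section policies are deterministic and stationary. Such a policy is *non-bossy* if, for each $i$ and $y$, all reports with which $i$ is not activated lead to the same activated agent $j(y)$. All two-agent policies are non-bossy. So is any policy that compares per-agent indices and breaks ties by agent number.

**Definition 2. (Gittins-monotone)** *A policy is Gittins-monotone if, whenever it activates $i$ at $(x,y)$ and $G(z)>G(x)$, it also activates $i$ at $(z,y)$.*

Equivalently, there is a threshold $\theta_i(y)\in[0,1]$ such that $G(x)\ge\theta_i(y)$ when $i$ is activated and $G(x)\le\theta_i(y)$ when it is not. Let $Q$ be the transition operator on $y$ given by activating $j(y)$. If $i$ is always activated at $y$, choose $j(y)\ne i$ arbitrarily.

---

**Mechanism 1. (Threshold-Gittins)**

- *For each $i$, let $\psi_y(u)=\mathbb E\gamma^\tau$, where $\tau$ is the first time $t\ge0$ at which the $Q$-chain started at $y$ has $\theta_i\le u$.*
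- *In each period:*
  1. *The agents report $\hat s$, and $i=\pi(\hat s)$ is activated.*
  2. *Agent $i$ pays $p(y)=\int(1-\psi_y)$, where $y=\hat s_{-i}$. The others pay nothing.*

---

**Theorem 2.** *A non-bossy policy can be implemented by stationary transfers if and only if it is Gittins-monotone. In that case Threshold-Gittins implements it, never runs a deficit, and gives every agent a nonnegative expected payoff from every state.*

*Proof.* Suppose the policy is Gittins-monotone, and let $F(x,y)=\frac1{1-\gamma}\int(1-\varphi_x)\psi_y\ge0$. Using $\int D_x=1-r(x)$, we get
$$F-\gamma QF=\frac1{1-\gamma}\int(1-\varphi_x)(\psi_y-\gamma Q\psi_y),$$
$$F-\big(r(x)-p(y)+\gamma PF\big)=\int(1-\psi_y)D_x .$$
Below $\theta_i(y)$ we have $\psi_y=\gamma Q\psi_y$, and from $\theta_i(y)$ on we have $\psi_y=1$. So both expressions are nonnegative. The first vanishes if $G(x)\le\theta_i(y)$, and the second vanishes if $G(x)\ge\theta_i(y)$. Thus $F$ solves $i$'s Bellman equation and truthful reporting attains the maximum. Also $p\ge0$.

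Conversely, suppose stationary transfers implement the policy. A report affects only the current action and transfer, so reports leading to the same action must earn the same transfer. Agent $i$ therefore has two options at $y$: be activated, with some transfer $\alpha(y)$, or let $y$ move under $Q$. If an option is missing, add it with a fine so large that it is never optimal.

Shift by $c(y)=\alpha(y)/(1-\gamma)$. Activation now carries no transfer, and the other option pays a bounded amount $\rho(y)$. The agent faces a two-armed bandit, whose second arm is the $Q$-chain with rewards $\rho$. By (2), after a common affine rescaling of rewards, its optimal actions are exactly those of highest index. The index of the second arm depends only on $y$, so the policy is Gittins-monotone. □

The planner may thus distort the *scale* of each agent's index freely. For instance, with two agents, "activate agent 1 if and only if $G(s_1)^2\ge G(s_2)$" is implementable. Some hypothesis is therefore needed to force optimality. We next show that a weak one suffices, even without stationarity or non-bossiness.

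## 4 Truthful Policies: Multi-Armed Bandit Problems

Measure how far an arm is from being constant by
$$d(x,a)=\mathbb E\sum_{t\ge0}\gamma^t|r(x_t)-a|,\qquad \sigma(x)=d(x,r(x)).$$
States $x^m$ *settle at* $a$, written $x^m\to a$, if $d(x^m,a)\to0$. This is equivalent to $\sigma(x^m)\to0$ together with $r(x^m)\to a$. Directly from the definitions,
$$|G(x)-a|\le d(x,a),\qquad \sigma(x)\le\frac{2\,d(x,a)}{1-\gamma}.$$

**Definition 3. (Learning model)** *An arm is a learning model if $Pr=r$ and, for every $a\in[0,1]$, some sequence of its states settles at $a$.*

The first condition holds whenever $r$ is a posterior mean. The main example is the *Beta–Bernoulli* arm, whose states are pairs $(\alpha,\beta)$ of positive integers, with $r=\alpha/(\alpha+\beta)$. If $v$ is the posterior variance, then $2\gamma v\le\sigma\le\sqrt v/(1-\gamma)$. So settling at $a$ just means that the posterior concentrates at $a$. From now on every arm is a learning model.

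**Definition 4. (Consistent)** *A policy is consistent if $\pi_j(h^m,s^m)\to0$ for every sequence $(h^m,s^m)$ in which $s^m_j\to b$ and some other arm has $s^m_i\to a>b$.*

We will argue by induction on the set of settled arms. For $K\subseteq I$, call a bounded function $f\ge0$ *$K$-small* if
$$\sup\{f:\sigma(s_k)<\delta\text{ for all }k\in K\}\to0\quad\text{as }\delta\to0,$$
where the supremum also runs over all other arguments of $f$. An $\emptyset$-small function is zero. Write $f\lesssim f'$ if $(f-f')^+$ is $K$-small, and $f\approx f'$ if this holds in both directions.

**Lemma 2.** *(a) If $f$ is $K$-small, then so is its expected discounted sum over future periods, as a function of the initial state and uniformly over strategies.*

*(b) If $G(x^m)-r(x^m)\to0$, then $\sigma(x^m)\to0$.*

*Proof.* (a) Since $\mathbb E\,d(x_t,r(x))\le\gamma^{-t}\sigma(x)$, we have $\mathbb E\sigma(x_t)\le2\gamma^{-t}\sigma(x)/(1-\gamma)$. During $H$ periods an arm can visit only the first $H$ states of its trajectory. For fixed $H$ and $\delta$, Markov's inequality shows that the probability that one of these has $\sigma\ge\delta$ tends to zero with $\sigma(x)$. Later periods contribute $O(\gamma^H)$.

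(b) Write $G=G(x)$ and $r=r(x)$. For $t\ge1$, take the rule that stops at time $t$ if $r(x_t)\le G$ and otherwise never stops. The definition of $G$ and the martingale property give
$$\gamma^t\,\mathbb E(r(x_t)-G)^+\le(1-\gamma^t)(G-r).$$
Hence $\gamma^t\mathbb E|r(x_t)-r|=2\gamma^t\mathbb E(r(x_t)-r)^+\le2(G-r)$. So $\sigma(x)\le\sum_t\min\{\gamma^t,2(G-r)\}$. □

### 4.1 Agents with nothing to learn

Fix a truthful mechanism and an agent $i$. Let $V(h,a,y)$ be the supremum of the payoffs $i$ could get if its arm were the constant $a$. This type is hypothetical, and must still send reports in $S_i$. The function $V$ is convex and Lipschitz in $a$. Shift the transfers so that $V(h,0,y)=W(0,y)$.

Any type can imitate any other by privately simulating its chain. An arm's reward $r(x_t)$ is collected no earlier than period $t$. Therefore
$$|U_i(h,(x,y))-V(h,a,y)|\le d(x,a),\qquad |W(x,y)-W(a,y)|\le d(x,a).\tag{3}$$

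Let $x^m\to a$, and let $A_m$ be the expected discounted number of activations of $i$ under truthful play from $(h,(x^m,y))$. Let $A$ be a limit point of $(A_m)$. A constant type $a'$ can imitate $x^m$, so (3) gives
$$V(h,a',y)\ge V(h,a,y)+(a'-a)A\quad\text{for all real }a'.\tag{4}$$
In particular $A=\partial_aV(h,a,y)$ wherever the derivative exists.

For a report $\hat x$, write $q=\pi(h,(\hat x,y))$. Define the *bonus* as the excess of the transfer over the Groves payment:
$$B(h,(\hat x,y))=T_i(h,(\hat x,y))-\sum_{j\ne i}q_jr(y_j).$$
System value equals $W$ minus expected discounted regret. So any strategy of $i$, started from true state $s$, has payoff
$$W(s)+\mathbb E\sum_t\gamma^t\big[B(h^t,\hat s^t)-\Delta_{q^t}(s^t)\big].\tag{5}$$

Finally, put
$$R(h,s)=\Delta_{\pi(h,s)}(s),\qquad \mu(q,y)=\inf_{a\in[0,1]}\Delta_q(a,y).$$
The next lemma says that an action can be chosen only if its regret is no greater than it would be were $i$'s arm any constant.

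**Lemma 3.** *Let $i\notin K$ and suppose $R$ is $(K\cup\{i\})$-small. Suppose also that, uniformly over $h,\hat x,x,y$,*
$$\mu(q,y)\lesssim\Delta_q(x,y),\qquad q=\pi(h,(\hat x,y)).\tag{6}$$
*Then $U_i\approx W$ and $R(h,s)\lesssim\mu(\pi(h,s),s_{-i})$.*

*Proof.* **Step 1: $V(h,a,y)\approx W(a,y)$.** Let $L(h,s)$ be the expected discounted regret under truthful play. It is $(K\cup\{i\})$-small by Lemma 2(a). Hence
$$\varepsilon(y)=\lim_{\delta\to0}\ \sup\{L(h,(x,y)):h\text{ arbitrary},\ \sigma(x)<\delta\}$$
is $K$-small.

A planner whose $i$th arm is the constant $a'$ can simulate $x^m$ and follow $\pi$. With the same $A$ as in (4), this gives
$$W(a',y)\ge W(a,y)-\varepsilon(y)+(a'-a)A\quad\text{for all real }a'.$$
Take $a'=a\pm\eta$ with $\eta>0$. For almost every $a$,
$$\frac{W(a,y)-W(a-\eta,y)-\varepsilon(y)}\eta\le\partial_aV(h,a,y)\le\frac{W(a+\eta,y)-W(a,y)+\varepsilon(y)}\eta .$$
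The function $W(\cdot,y)$ is nondecreasing and $\frac1{1-\gamma}$-Lipschitz, and it agrees with $V$ at 0. Integrating gives $|V-W|\le\frac{\eta}{1-\gamma}+\frac{\varepsilon(y)}{\eta}$ on $[0,1]$. Since $\eta$ is arbitrary, the claim follows.

**Step 2: $U_i\lesssim W$.** A constant type can send any report $\hat x$, so
$$V(h,a,y)\ge q_ia+T_i(h,(\hat x,y))+\gamma\,\mathbb EV(h',a,y').$$
By Step 1 and Lemma 2(a), this gives $B\lesssim\Delta_q(a,y)$ uniformly in $a$. That is,
$$B(h,(\hat x,y))\lesssim\mu(q,y).\tag{7}$$
By (6), every bracket in (5) is then $\lesssim0$. Apply Lemma 2(a).

**Step 3: $W\lesssim U_i$.** Put $e=U_i-W$. By (5),
$$e(h,s)=B(h,s)-R(h,s)+\gamma\,\mathbb Ee(h',s').\tag{8}$$
By (3) and Step 1, $|e|$ is $(K\cup\{i\})$-small. By (8), so is $|B|$.

Now let the true state be $x$, and consider reports $\hat x$ settling at $G(x)$. Applying (2) at both $(x,y)$ and $(\hat x,y)$,
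$$\Delta_q(x,y)\le\frac{R(h,(\hat x,y))}{(1-\gamma)^2}+\frac{|G(\hat x)-G(x)|}{1-\gamma}.$$
The last term tends to zero, and both $R$ and $|B|$ are $(K\cup\{i\})$-small. Hence
$$0\lesssim\sup_{\hat x}\big[B(h,(\hat x,y))-\Delta_q(x,y)\big].$$
The agent can come arbitrarily close to this supremum in every period. Since truthful reporting is optimal, (5) and Lemma 2(a) give the claim.

**Step 4.** We now have $e\approx0$. So (8) gives $R\approx B$, and (7) completes the proof. □

### 4.2 Consistency forces optimality

**Theorem 3.** *Let a truthful mechanism have a consistent policy $\pi$.*

*(a) If $\pi$ is deterministic, or if $n=2$, then at every history and state $\pi$ activates only arms of highest Gittins index. Moreover $U_i(h,s)-W(s)$ does not depend on $s_i$, as in a Groves mechanism.*

*(b) For any $n$, and allowing lotteries, $R(h^m,s^m)\to0$ along every sequence in which all arms but one settle.*

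*Proof.* First, $R$ is $I$-small. Otherwise there is a sequence along which every $\sigma(s_k^m)\to0$ while $R$ stays bounded away from zero. Pass to a subsequence on which every arm settles. By consistency, arms whose limit is not maximal get vanishing probability. By (2), the others have vanishing regret. This is a contradiction.

**Lotteries.** Let $K=I\setminus\{i\}$. Taking $a=g(y)$ in the definition of $\mu$ and using (2),
$$\mu(q,y)\le\frac1{1-\gamma}\sum_{j\ne i}q_j\big(g(y)-G(y_j)\big).$$
For $q=\pi(h,(\hat x,y))$, the right side is $K$-small by the same subsequence argument. So (6) holds, and Lemma 3 shows that $R$ is $K$-small. This proves (b).

If $n=2$, the right side is identically zero, and we have just shown that $R$ is $\{i\}$-small for each $i$. Lemma 3 with $K=\emptyset$ then gives $R=0$.

**Deterministic policies.** Here (6) holds for every $i$ and $K$. If the action is $i$, then $\mu=\Delta_i(1,y)=0$. If the action is $j\ne i$, then $\mu\le\Delta_j(0,y)$, and (1) gives
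$$\Delta_j(x,y)-\Delta_j(0,y)=\int(1-\varphi_x)\Big(\prod_{k\ne i,j}\varphi_{y_k}\Big)D_{y_j}\ \ge0.\tag{9}$$

We show that $R$ is $K$-small for every $K$, by downward induction on $|K|$. The case $K=I$ is done. For smaller $K$, the inductive hypothesis lets us apply Lemma 3 to every $i\notin K$.

Suppose $R$ is not $K$-small. By (2), after passing to a subsequence, there are $(h^m,s^m)$ such that:

- $\sigma(s_k^m)\to0$ for all $k\in K$;
- every $G(s^m_k)$ converges to some $G_k$;
- a fixed agent $j$ is activated, with $G_j<\bar g:=\max_kG_k$.

If $j\notin K$, Lemma 3 for agent $j$ gives $R\to0$, contradicting (2). So $j\in K$, and arm $j$ settles at $G_j$. By consistency, *no arm settles at $\bar g$ along any subsequence*.

Choose $i$ with $G_i=\bar g$. Then $i\notin K$, and Lemma 3 for agent $i$ shows that the integral in (9) tends to zero. Fix $G_j<u<u'<\bar g$. For large $m$, throughout $[u,u']$ we have $1-\varphi_{s^m_i}\ge1-\gamma$ and $D_{s^m_j}\ge1$. The remaining product is nondecreasing, so
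$$\prod_{k\ne i,j}\varphi_{s_k^m}(u)\to0\quad\text{for every }u\in(G_j,\bar g).$$

If $n=2$ the product is 1, a contradiction. Otherwise a diagonal argument gives a subsequence, a fixed $k$, and $u_m\to\bar g$ with $\varphi_{s^m_k}(u_m)\to0$. The martingale property and Theorem 1 for a single arm give
$$r(s_k^m)=\int(1-\varphi_{s^m_k})\ge u_m\big(1-\varphi_{s^m_k}(u_m)\big)\to\bar g.$$
But $r(s^m_k)\le G(s_k^m)\to G_k\le\bar g$. So both quantities tend to $\bar g$, and by Lemma 2(b) arm $k$ settles at $\bar g$. This contradiction completes the induction.

In both cases of (a) we have $R=0$, so by (2) only arms of highest index are activated. Lemma 3 with $K=\emptyset$ gives $U_i=W$ after the shift, which depends only on $(h,s_{-i})$. □

Conversely, every Gittins policy is consistent, and Cavallo et al. [2006] implement it. So a deterministic policy is consistent and implementable *exactly* when it is optimal.

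### 4.3 Anonymous policies

Some learning rules are not consistent, because they return to an apparently worse arm once its rivals have been sampled enough. A symmetry hypothesis covers such rules. Suppose all agents have the same learning model. A deterministic stationary policy is *anonymous* if permuting the reports does not change the state of the activated arm. Ties between identical states may be broken in any way.

**Theorem 4.** *An anonymous deterministic stationary policy is implementable, by arbitrary history-dependent transfers, if and only if it always activates an arm of highest Gittins index.*

*Proof.* By Theorem 3 and its converse, it suffices to show that an implementable anonymous policy is consistent.

Since the policy is stationary, $A$ in (4) can be chosen independently of $h$. So $\partial_aV$ does not depend on $h$, almost everywhere. By our normalization neither does $V$, and we write $V(a,y)$.

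We first prove a *raising property*: if $x^m\to b$, $z^m\to a>b$, and $i$ is activated at $(x^m,y^m)$, then $i$ is activated at $(z^m,y^m)$ for all large $m$.

Let $t_m$ be the first-period transfer at $(x^m,y^m)$. Activating $i$ leaves $y^m$ unchanged, so (3) gives
$$(1-\gamma)V(b,y^m)=b+t_m+o(1).$$
The constant type $a$ can send the same report, so $(1-\gamma)V(a,y^m)\ge a+t_m$. Therefore
$$(1-\gamma)\big(V(a,y^m)-V(b,y^m)\big)\ge a-b-o(1).$$
If $i$ is not activated at $(z^m,y^m)$, its discounted number of activations from there is at most $\gamma/(1-\gamma)$. Letting type $b$ imitate $z^m$ then bounds the same left side above by $\gamma(a-b)+o(1)$. This is impossible for large $m$.

Now suppose consistency fails. Then $j$ is activated along a sequence with $s^m_j\to b$ and $w^m:=s^m_i\to a>b$. Choose $z^m\to(a+b)/2$ with $z^m$ not occurring in $s^m$. This is possible because Definition 3, applied to nearby levels, supplies infinitely many states within any $d$-distance of $(a+b)/2$.

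Keep the other agents' states as in $s^m$ and take $m$ large. By raising, $j$ is activated when $(s_i,s_j)=(w^m,z^m)$. By anonymity, $i$ is activated when $(s_i,s_j)=(z^m,w^m)$. Raising $z^m$ to $w^m$ in each profile shows that both agents are activated at $(w^m,w^m)$, a contradiction. □

**Corollary 1.** *In the Beta–Bernoulli bandit, for every $n\ge2$ and $\gamma\in(0,1)$, no transfers implement:*

1. *Thompson sampling;*
2. *UCB1, computed from the reported counts, with ties between distinct states broken by state;*
3. *the deterministic policy of any index $J\ne G$ such that $J(x^m)\to a$ whenever $x^m\to a$.*

*Proof.* Every state has $0<r(x)\le G(x)\le1-(1-\gamma)(1-r(x))<1$.

(1) Thompson sampling is consistent. Put one arm at the uniform prior $(1,1)$, and let all others settle at some $a\in(G(1,1),1)$. The first arm is activated with probability tending to $1-a>0$. By (2), this contradicts Theorem 3(b).

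(2) UCB1 adds $\sqrt{2\ln N/N_j}$ to arm $j$'s empirical mean, where $N_j$ is its count and $N=\sum_kN_k$. It is anonymous. It activates a settling worse arm $j$ when all other counts exceed $e^{N_j}$, so it is not a Gittins policy. Apply Theorem 4.

(3) The policy is consistent. If $J(x)\ne G(x)$, let all other arms settle at a level in $(0,1)$ strictly between these two values. The policy then disagrees with the Gittins policy about activating $x$, contradicting Theorem 3(a). □

Item 3 includes greedy selection, since $G>r$ by Lemma 2(b). It also includes any finite-lookahead truncation of $G$ that changes even one index value. Cavallo et al. [2006] accept an $\epsilon$-equilibrium when they truncate the index computation. No change of payments could make that equilibrium exact.

### 4.4 Lotteries among three agents

Theorem 3(a) does not extend to all randomized policies. Let $n=3$. Give each agent the rational constants in $[0,1]$ and one further state $x^*$, which has reward $\frac12$ and moves to the constant 0 or 1 with equal probability. This is a learning model. We have $g^*:=G(x^*)=1/(2-\gamma)$, and $\varphi_{x^*}=f:=\gamma/2$ on $[0,g^*)$.

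---

**Mechanism 2. (First-Period-Lottery)**

- *Follow the Gittins policy, with agent 3 winning any tie it is part of. Pay each agent the others' expected reported reward in every period.*
- *Make one exception. If the first-period reports are $(x^*,x^*,c)$ with $c<g^*$:*
  1. *Activate a uniformly random agent.*
  2. *Pay agents 1 and 2 an additional $B=\frac13(1-f^2)(g^*-c)$ each.*

---

**Theorem 5.** *First-Period-Lottery is truthful and consistent, but not optimal.*

*Proof.* An exceptional profile contains only one settled arm, so the policy is consistent. By (1), the lottery's regret at such a profile is exactly $B>0$, so the policy is not optimal.

After the first period there are no bonuses and truthful play has no regret. By (5), each agent then reports truthfully, and in the first period it maximizes bonus minus regret. Only agents able to trigger the exception need checking.

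Agent 3, facing $(x^*,x^*)$, chooses between the lottery and its own activation, with no bonus either way. A constant $c<g^*$ prefers the lottery, whose regret is $\Delta_3/3$ rather than $\Delta_3$. Every other type has zero regret when truthful.

Agent 1, facing $(x^*,c)$, gets net value zero from truthful reporting, whatever its type. Constant reports earn no bonus, so the only deviation to check is a constant $a$ reporting $x^*$. For $u\in[c,g^*)$, add the integrands of $\Delta_1$ and $\Delta_3$ in (1). The sum is 1 if $u<a$, and $2(1-f)$ if $u\ge a$. Both are at least $1-f^2$, so the lottery's regret is at least $B$. Agent 2 is symmetric. □

## 5 Conclusion

Cavallo, Parkes and Singh chose the Gittins policy because it is optimal. We have shown that a deterministic planner has no other truthful option, provided it chooses correctly between known arms, or uses a stationary rule that treats agents alike.

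These results use the strong equilibrium of Definition 1, in which any state may be reported at any time and honesty must be optimal after every history. They do not cover mechanisms that require truthfulness only on the equilibrium path, or only in expectation over the other agents' states. It also remains open whether consistent lotteries can depart from optimality in the Beta–Bernoulli model itself when $n\ge3$.
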